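# The Exact Capacity of Semantically Secure Over-the-Air Computation for a Class of Gaussian Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** $K$ transmitters without shared keys or a jammer want a receiver to learn the average of their inputs over a Gaussian multiple-access channel with common signal-to-noise ratio $P$. An eavesdropper with channel matrix $G$ must learn nothing about the inputs. We prove that the best exponent of accuracy compatible with semantic security is exactly
$$\frac12\log\Big(P+\frac1K\Big)-\frac1{2K}\,\mathbb E\log\det\big(I+PG^{\mathsf T}G\big)$$
under four assumptions: each link to the eavesdropper is weaker than the link to the receiver, the eavesdropper cannot isolate a transmitter by combining antennas, $P$ exceeds an explicit threshold, and a lattice attached to the eavesdropper is stable. With fewer than $K$ eavesdropper antennas, stability holds for all large $P$ under fast fading with a bounded density. For a static channel drawn from a density, its probability has a high-SNR limit that tends to one as $K$ grows. Achievability follows from a coding theorem for general memoryless channels with exponentially small leakage and polynomial complexity. That theorem also gives the capacity for securely computing modulo-2 sums over the noiseless modulo-2 adder with any memoryless eavesdropper.

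## I. Introduction

Over-the-air (OTA) computation uses the superposition of wireless signals to aggregate data from many devices at once. The same signals also reach eavesdroppers. Frey, Bjelaković and Stańczak [1] showed that a friendly jammer can keep an eavesdropper's mean square error above a fixed level. They asked whether semantic security is possible, whether structured codes can be used, and whether more general channels can be treated. Behind these questions is a quantitative one: how much does secrecy cost in OTA computation?

We determine this cost exactly for a class of Gaussian channels at finite SNR and finite $K$. It is the capacity of the eavesdropper's channel under independent inputs, *divided by the number of transmitters*.

The scheme needs no jammer. Every transmitter spends a small part of its rate on private randomness, and all of them use the same linear code. At the receiver the $K$ random parts add up to a single one. At the eavesdropper, whose gains differ, they stay distinct and together fill the channel. Whether they do stay distinct is an arithmetic question, which leads to the classical notion of a stable lattice.

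The harder half of the result is the converse. It holds for all codes, linear or not, and it has to improve on the cut-set bound while accounting exactly for the randomness that secrecy requires.

### A. Prior Work

*a) Coded OTA computation:* Computation over multiple-access channels was introduced in [2]. Without secrecy, lattice codes achieve the rate $\frac12\log(P+1/K)$ [3], [4], whereas the cut-set bound is $\frac12\log(1+P)$.

*b) Secure OTA computation:* Following [1], correlated artificial noise was used in [5], [6] to obtain mean square error guarantees. A model based on an analog form of encryption and on lattice methods is announced in a talk by Bjelaković summarized in [7, Sec. 3.38]. Goldenbaum, Boche and Poor [8] introduced the secrecy computation-capacity. They found it for the modulo-2 adder when each source is independent of the sum and only individual sources must be hidden. Here the whole input tuple, including the sum, is hidden under every prior. Privacy against the receiver itself [9] is a different problem and is not treated. We know of no published capacity result for computation over a Gaussian channel with an external eavesdropper.

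*c) Structured jamming:* The single-user Gaussian wiretap channel was solved in [10]. The idea of aligning randomness at the receiver but not at the eavesdropper comes from work on message transmission [11]–[14]. The closest results are the secure degrees of freedom of the wiretap channel with helpers [12], [13], which determine the coefficient of $\log P$.

*d) Identical linear codes:* Our inner code combines Körner–Marton coding [15], privacy amplification [16] and random binning duality [17]. Entropies of linear images divided by their rank also govern thresholds of random linear codes [18]. Our discretization is related to [19]. The outer code is Shamir's scheme [20], analyzed with a product expansion of the kind used in [21].

*e) Gaussian inequalities:* The converse uses inequalities of Zamir and Feder [22], Talagrand [23] and Gross [24]. The coupling in Lemma 6 is in the spirit of the shifted composition rule of Altschuler and Chewi [25].

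### B. Summary of the Main Contributions and Outline

1. We find the exact secure computation capacity of Gaussian channels with equal received powers and a weak, stable eavesdropper that cannot isolate a transmitter, above an explicit SNR threshold (Theorem 1 and Corollary 1).
2. We prove a semantically secure coding theorem of polynomial complexity for memoryless multiple-access wiretap channels (Theorem 2).
3. We show that this coding theorem is also tight for the noiseless modulo-2 adder (Corollary 2).

Section II states the model and the main result. Section III proves achievability and Section IV the converse. Section V lists open questions. All logarithms are natural.

## II. System Model and Main Result

### A. Secure Distributed Function Approximation

Transmitter $k\in\{1,\dots,K\}$ holds $s_k\in[-1,1]$, and the receiver wants $f(s)=\frac1K\sum_ks_k$. In a scheme of block length $n$, transmitter $k$ maps $s_k$ to a word $X_k^n$ using private randomness. The receiver maps its output $Y^n$ to an estimate $\tilde f$. There is no shared randomness. Unlike [1], we do not require a transmitter's randomness to be independent across channel uses.

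As in [1], a scheme is *$\delta$-semantically secure* if there is a probability measure $\mu$ such that, for every input tuple, the law of the eavesdropper's observation is within total variation distance $\delta$ of $\mu$. We normalize this distance to be half the $L^1$ distance.

**Definition 1.** A rate $R>0$ is *achievable* if there are $\delta_n$-semantically secure schemes with $\delta_n\to0$ and
$$\sup_s\mathbb P\big(|\tilde f-f(s)|\ge e^{-nR}\big)\to0 .$$
The *secure computation capacity* $C_s$ is the supremum of the achievable rates, or $0$ if there are none.

**Lemma 1.** If a scheme is $\delta$-semantically secure and the input tuple $s$ is random with at most $M$ values, then the eavesdropper's observation $Z^n$ satisfies $I(s;Z^n)\le\delta\log M+\log2$.

*Proof.* By maximal coupling there is $Z'\sim\mu$, independent of $s$, with $\mathbb P(Z'\ne Z^n)\le\delta$. Conditioning on the indicator of this event gives $H(s)=H(s|Z')\le\log2+H(s|Z^n)+\delta\log M$. ∎

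### B. Gaussian Channel Model

At each channel use, with $X=(X_1,\dots,X_K)^{\mathsf T}$,
$$Y=\sum_{k=1}^KX_k+N_{\mathfrak B},\qquad Z=GX+N_{\mathfrak E}.$$
The noises are standard normal in $\mathbb R$ and $\mathbb R^m$. Every transmitted word satisfies $\|X_k^n\|^2\le nP$.

The $m\times K$ matrix $G$ has columns $g_1,\dots,g_K$. It is bounded, i.i.d. over time, and independent of everything else. The eavesdropper observes its realizations, while the legitimate parties know only its law. A deterministic $G$ is called *static*. Put
$$F=I+PG^{\mathsf T}G,\qquad C_{\mathfrak E}=\tfrac12\mathbb E\log\det F,\qquad C^*=\tfrac12\log\Big(P+\frac1K\Big)-\frac{C_{\mathfrak E}}K .$$

**Definition 2.** Let
$$\psi=\sup_{0\le d<K}\ \sup_B\ \frac{\mathbb E\log\det F-\mathbb E\log\det(B^{\mathsf T}FB)}{2(K-d)},$$
where $B$ ranges over integer $K\times d$ matrices of rank $d$, and the empty determinant is $1$. The term $d=0$ shows that $\psi\ge C_{\mathfrak E}/K$. The eavesdropper is *stable* if $\psi=C_{\mathfrak E}/K$, that is, if for all $d$ and $B$,
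$$\mathbb E\log\det(B^{\mathsf T}FB)\ge\frac dK\,\mathbb E\log\det F. \tag{1}$$

For static $G$, condition (1) says that $\mathbb Z^K$ with the quadratic form $F$, scaled to covolume one, has no sublattice of covolume less than one. This is the usual definition of a stable (or semistable) lattice [26].

### C. Main Result

**Theorem 1.** Let $K\ge2$.

(a) For every $P>0$, we have $C_s\ge\frac12\log(P+1/K)-\psi$. Every positive rate below this bound is achieved with error probability and leakage exponentially small in $n$, and with polynomial complexity in the sense of Theorem 2.

(b) Suppose that for some $\theta\in(0,1)$, almost surely and for all $k$,
$$\|g_k\|^2\le1-\theta,\qquad g_kg_k^{\mathsf T}\preceq(1-\theta)\,GG^{\mathsf T}. \tag{2}$$
If $P\ge320K^2/\theta^2$, then $C_s\le C^*$.

In particular, under the assumptions of (b), a stable eavesdropper gives $C_s=C^*$.

The first condition in (2) says that each link to the eavesdropper is weaker than the link to the receiver. For static $G$, the second holds for some $\theta>0$ exactly when every column lies in the span of the others. Equivalently, no combination of antennas cancels all transmitters but one. This is true for almost every $G$ with $m<K$.

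Let $\sigma_K$ be the Haar probability that a unimodular lattice in $\mathbb R^K$ is stable. Shapira and Weiss [26, Sec. 6] proved that $\sigma_K\to1$ as $K\to\infty$.

**Corollary 1.** Let $1\le m<K$, and consider a law on $m\times K$ matrices under which (2) holds almost surely.

(a) If the law has a bounded density and $G$ fades according to it, then $C_s=C^*$ for all sufficiently large $P$.

(b) If the law has a density and a static $G$ is drawn from it once, then the probability that $G$ is stable tends to $\sigma_K$ as $P\to\infty$. On this event $C_s=C^*$, provided that $P\ge320K^2/\theta^2$.

The corollary is proved in the Appendix.

### D. Special Cases

Suppose the eavesdropper has one antenna and independent fading gains uniform on $[1/2,3/4]$. Then (2) holds with $\theta=0.3$. For every $K\ge2$ and all large $P$,
$$C_s=\tfrac12\log\Big(P+\frac1K\Big)-\frac1{2K}\,\mathbb E\log\Big(1+P\sum_kg_k^2\Big).$$
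By comparison, a receiver that decodes all inputs is limited to $\frac1{2K}\log(1+KP)$ even without secrecy.

Stability cannot simply be dropped. If $G=g\,(1,\dots,1)$ with $0<|g|<1$, then (2) holds and $C^*$ is unbounded in $P$. But $Z$ is a degraded version of $Y$, so the usual wiretap converse gives $C_s\le\log(1/|g|)$. This is the eavesdropper of [1] with the jammer removed.

The matrix $G=0$ is stable and satisfies (2). Hence a proof of Theorem 1(b) cannot rest on the cut-set bound.

## III. Coding with a Common Linear Code

### A. System Model and Preliminary Definitions

Consider any memoryless channel with inputs $X_1,\dots,X_K$, outputs $Y,Z$ and standard Borel alphabets. Each word of transmitter $k$ must satisfy $\sum_ic_k(X_{k,i})\le nP_k$, where the cost $c_k\ge0$ vanishes at some letter.

Fix a prime $p$ and a time-sharing variable $T$ with finite range. Fix pairs $(U_k,X_k)$ with $U_k\in\mathbb F_p$ that are independent given $T$. Assume that $c_k(X_k)$ is bounded and has mean less than $P_k$. Let $U=(U_1,\dots,U_K)^{\mathsf T}$, $S=\sum_kU_k$, and
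$$h_*=\min_{A\ne0}\frac{H(AU\,|\,Z,T)}{\operatorname{rank}A},$$
where $A$ ranges over matrices over $\mathbb F_p$ with $K$ columns.

### B. Coding Result

**Theorem 2.** Let $0<R<h_*-H(S|Y,T)$. There is $c>0$ such that, for all large $n$, there is a scheme for inputs $w_k\in\mathbb F_p^{\lceil nR/\log p\rceil}$ with these properties:

- For every input tuple, the receiver recovers $\sum_kw_k$ with probability at least $1-e^{-cn}$.
- The scheme is $e^{-cn}$-semantically secure.
- Encoding and decoding take $n^{O(1)}$ operations.

An arithmetic operation, a uniform random draw, a draw of $X_k$ given $(U_k,T)$, and an evaluation of $P_{S|Y,T}$ each count as one operation. The degree of the polynomial depends on the channel, the chosen distribution and $R$. The construction uses an inner code of length $O(\log n)$ whose existence is shown by random selection.

Fix a small $\varepsilon>0$ and an inner length $b$. Fix a sequence $T^b$ whose type is within $O(1/b)$ of the law of $T$. Given $T^b$, generate all variables independently over time, and let $\mathbf U\in\mathbb F_p^{K\times b}$ have rows $U_k^b$. Below, $c$ denotes positive constants independent of $b$.

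**Lemma 2.** Let $\Phi$ be uniform on $\mathbb F_p^{b\times l}$, where $l\log p\le b(h_*-2\varepsilon)$. For large $b$, the total variation distance between the law of $(\mathbf U\Phi,Z^b)$ and $\mathrm{Unif}\times P_{Z^b}$, averaged over $\Phi$, is at most $e^{-cb}$.

*Proof.* For each nonzero subspace $V\subseteq\mathbb F_p^K$, let the rows of $A_V$ be a basis of $V$. Call $u$ typical for $z$ if, for all such $V$,
$$\mathbb P(A_V\mathbf U=A_Vu\mid Z^b=z)\le e^{-b(h_*-\varepsilon)\dim V}.$$
The single-letter variables $-\log P(A_VU|Z,T)$ are nonnegative, and their exponentials have mean at most $p^K$. By Chernoff's bound, $\mathbf U$ is typical except with probability $e^{-cb}$.

Fix $z$. Let $q(y)=\mathbb P(\mathbf U\text{ typical},\,\mathbf U\Phi=y\mid z,\Phi)$, and let $q_0$ be its total mass. If $V$ is the left kernel of $u-u'$, then $\mathbb P(u\Phi=u'\Phi)=p^{-l(K-\dim V)}$. Grouping the typical pairs $(u,u')$ by $V$ gives
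$$p^{Kl}\,\mathbb E_\Phi\sum_yq(y)^2\le q_0^2+\sum_{V\ne0}p^{l\dim V}e^{-b(h_*-\varepsilon)\dim V}\le q_0^2+p^{K^2}e^{-b\varepsilon}.$$
By Cauchy–Schwarz, $\mathbb E_\Phi\|q-q_0\mathrm{Unif}\|_1\le(p^{K^2}e^{-b\varepsilon})^{1/2}$. Add the atypical mass and average over $z$. ∎

*Proof of Theorem 2.* **Inner code.** Let
$$l_0=\Big\lceil\frac{b(H(S|Y,T)+2\varepsilon)}{\log p}\Big\rceil,\qquad l_1=\Big\lfloor\frac{b(h_*-2\varepsilon)}{\log p}\Big\rfloor-l_0,$$
and let $\Phi=(\Phi_0,\Phi_1)$ be uniform with $l_0+l_1$ columns.

A receiver that knows $S^b\Phi_0$ can recover $S^b$. It lists the words of posterior probability at least $e^{-b(H(S|Y,T)+\varepsilon)}$ and selects one with the right image under $\Phi_0$. The list contains $S^b$ except with probability $e^{-cb}$. Another member has the same image with probability at most $e^{-b\varepsilon}$.

Now generate the variables in reverse order. Draw rows $(v_k,m_k)\in\mathbb F_p^{l_0}\times\mathbb F_p^{l_1}$ uniformly. Transmitter $k$ draws $U_k^b$ conditioned on $U_k^b\Phi=(v_k,m_k)$, arbitrarily if this event is null, and then draws $X_k^b$. Since the rows of $\mathbf U$ are independent, this changes only the marginal of $\mathbf U\Phi$. By Lemma 2 the joint law changes by at most $e^{-cb}$ on average. Replacing words that violate the cost constraint by a zero-cost word changes it by another $e^{-cb}$.

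By averaging we can fix $\Phi$ and $v_1,\dots,v_K$ so that, with $\varepsilon_0=e^{-cb}$, the following holds for uniform $\mathbf m=(m_1,\dots,m_K)$:

- The receiver recovers $S^b\Phi_1=\sum_km_k$ except with probability $\varepsilon_0$.
- The mean total variation distance from $P_{Z^b|\mathbf m}$ to a fixed measure is at most $\varepsilon_0$.

**Outer code.** Choose $b=\Theta(\log n)$ with $p^{l_1}\ge n$, and identify $\mathbb F_p^{l_1}$ additively with the field of that size. Let $L=\lfloor n/b\rfloor$ and $r=\lceil\varepsilon L\rceil$. Transmitter $k$ forms a polynomial of degree less than $L-2r$. Its lowest $r$ coefficients are uniformly random, and the other $L-3r$ carry $w_k$. For small $\varepsilon$ and large $n$ there is enough room. Its values at $L$ fixed distinct points are sent with the inner code. Leftover channel uses carry a zero-cost letter.

For every fixed input tuple, any $r$ of the inner messages $\mathbf m_1,\dots,\mathbf m_L$ are independent and uniform. So the probability of $r$ or more inner errors is at most $2^L\varepsilon_0^r$. With fewer errors, Reed–Solomon decoding recovers the sum of the polynomials and hence $\sum_kw_k$.

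For secrecy, let $\mu$ be the average of $P_{Z^b|\mathbf m}$ over uniform $\mathbf m$, and write $P_{Z^b|\mathbf m}=\mu+\nu_{\mathbf m}$. Then
$$\mathbb E\,\nu_{\mathbf m}=0,\qquad\mathbb E\|\nu_{\mathbf m}\|_1\le4\varepsilon_0,\qquad\|\nu_{\mathbf m}\|_1\le2 .$$
Expand the eavesdropper's law $\mathbb E\bigotimes_i(\mu+\nu_{\mathbf m_i})$ according to the set $J$ of positions that carry a factor $\nu$. Terms with $1\le|J|\le r$ vanish by independence. A term with $|J|>r$ has norm at most $2^{|J|-r}(4\varepsilon_0)^r$. Hence the law is within $3^L(2\varepsilon_0)^r$ of $\mu^{\otimes L}$.

Both bounds are exponentially small in $n$, because $L=o(n)$ and $br\ge\varepsilon(n-b)$. The inner operations search over $p^b=n^{O(1)}$ words, and the outer operations take polynomial time. ∎

**Corollary 2.** Let $Y=X_1+\dots+X_K$ over $\mathbb F_2$, with any memoryless eavesdropper channel and no cost constraint. The supremum of the rates at which modulo-2 sums of binary words can be computed with vanishing maximal error and semantic leakage is
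$$\sup_{P_T\prod_kP_{X_k|T}}\ \min_{A\ne0}\ \frac{H(AX\,|\,Z,T)}{\operatorname{rank}A}.$$

*Proof.* Achievability is Theorem 2 with $U_k=X_k$. For the converse, take independent uniform words $w_k$. Every row of $A$ is the indicator of a set of transmitters. From the sum of their signals one can decode the sum of their words, by simulating the other transmitters with input zero. Thus $Aw$ can be decoded from $AX^n$. By Lemma 1 and Fano's inequality,
$$nR\operatorname{rank}A\le H(Aw|Z^n)+o(n)\le\sum_{i=1}^nH(AX_{\cdot,i}|Z_i)+o(n).$$
Let $T$ be a uniform time index. ∎

### C. Evaluation for the Gaussian Channel

We use the following standard bound. If $z$ is integer-valued and $\hat z$ is a function of side information $\Xi$, then
$$H(z|\Xi)\le\tfrac12\log\Big(2\pi e\big(\mathbb E(z-\hat z)^2+\tfrac1{12}\big)\Big). \tag{3}$$
It follows by adding a uniform variable on $[-\frac12,\frac12]$ to $z$ and bounding the differential entropy.

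*Proof of Theorem 1(a).* Fix $\varepsilon>0$, let $\gamma>0$ be small, and put $a=P/\gamma^2$. Choose i.i.d. symmetric, finitely supported integer variables $U_k$ with
$$\mathbb EU_k^2<a,\qquad H(U_k)\ge\tfrac12\log(2\pi ea)-\varepsilon/K .$$
For large $a$, rounding a suitable truncated Gaussian gives such variables. Set $X_k=\gamma U_k$. Let $p$ be a prime exceeding the absolute value of every minor formed from differences of support points of $U$. We apply Theorem 2 to $U\bmod p$, with constant $T$ and eavesdropper output $(G,Z)$.

The linear estimate of $\sum_kX_k$ from $Y$ has mean square error at most $KP/(1+KP)$. By (3), as $a\to\infty$,
$$H(S|Y)\le\tfrac12\log(2\pi ea)-\tfrac12\log(P+1/K)+o(1). \tag{4}$$
Since $I(U;Z|G)\le C_{\mathfrak E}$, we also have
$$H(U|Z,G)\ge\tfrac K2\log(2\pi ea)-C_{\mathfrak E}-\varepsilon. \tag{5}$$

Let $A$ have rank $K-d$ over $\mathbb F_p$. Consider the differences of support points that $A$ annihilates modulo $p$. By the choice of $p$, they span a rational space of dimension at most $d$. They therefore lie in a lattice $B\mathbb Z^d$, where $B$ is an integer matrix of rank $d$. Given $AU\bmod p$, the vector $U$ lies in a known coset $u_0+B\mathbb Z^d$.

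Fix the value of $G$ and use the inner product $\langle x,y\rangle_F=x^{\mathsf T}Fy$. By [28], this lattice has a basis $b_1,\dots,b_d$ whose Gram–Schmidt vectors $b_i^*$ have lengths satisfying $\lambda_{i+1}^2\ge\lambda_i^2/2$. Since $F\succeq I$, we have $\lambda_i^2\ge2^{-K}$. Also $\prod_i\lambda_i^2=\det(B^{\mathsf T}FB)$.

Write $U-u_0=\sum_iz_ib_i$. The estimate $\hat U=\gamma^{-1}PF^{-1}G^{\mathsf T}Z$ has error covariance at most $aF^{-1}$. The quantity $\langle U-u_0,b_i^*\rangle_F/\lambda_i^2$ equals $z_i$ plus a known combination of $z_{i+1},\dots,z_d$. Replacing $U$ by $\hat U$ in it therefore estimates $z_i$, given these later coordinates, with mean square error at most $a/\lambda_i^2$.

Apply (3) to $z_d,\dots,z_1$ in turn and average over $G$. For $a\ge1$ and a constant $c_K$ depending only on $K$, this gives
$$H(U|AU,Z,G)\le\tfrac d2\log(2\pi ea)+\tfrac12\mathbb E\log\Big(\frac1{\det(B^{\mathsf T}FB)}+\frac{c_K}a\Big).$$
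If $\det(B^{\mathsf T}B)\le\sqrt a$, the last term is $-\frac12\mathbb E\log\det(B^{\mathsf T}FB)+O(a^{-1/2})$, because $F$ is bounded. Otherwise it is at most $\frac12\log(a^{-1/2}+c_K/a)$, which is below $-C_{\mathfrak E}$ for large $a$. In both cases, subtracting from (5) gives
$$\frac{H(AU|Z,G)}{K-d}\ge\tfrac12\log(2\pi ea)-\psi-\varepsilon-o(1),$$
uniformly in $A$ and $p$. Together with (4), this shows that Theorem 2 applies to every positive $R<\frac12\log(P+1/K)-\psi$, for suitable $\varepsilon,\gamma$ and all large primes $p$.

To compute real averages, put $\kappa=\lfloor p/K\rfloor$ and $l=\lceil nR/\log p\rceil$. Let $w_k$ consist of the base-$\kappa$ digits of $\lfloor(s_k+1)(\kappa^l-1)/2\rfloor$. Sums of $K$ digits are less than $p$, so the receiver learns the sum of these integers. This determines $f(s)$ to within $2/(\kappa^l-1)$. Every rate below $R\log\kappa/\log p$ is thus achieved, and we let $p\to\infty$. ∎

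## IV. Converse for the Gaussian Channel

We measure how far each signal is from the one that Gaussian inputs would produce. The rate will be bounded by $C^*$ plus a signed sum of these distances. The lemmas below show that this sum is not positive.

### A. Comparison with Gaussian Inputs

In this section $X_1,\dots,X_K$ are independent, centered, bounded random vectors in $\mathbb R^n$. The symbols $N,N',N_k$ denote independent standard normal vectors. An *observation* is a vector $\Omega=\sum_kL_kX_k+N_\Omega$, with deterministic matrices $L_k$ and independent centered Gaussian noise $N_\Omega$. Its *reference law* is the law it would have if each $X_k$ were $\mathcal N(0,PI)$.

Let $D(\Omega)$ be the Kullback–Leibler divergence of $\Omega$ from its reference law, and put
$$D_k(\tau)=D(X_k+\sqrt\tau N),\qquad\mathbf D(\tau)=\sum_kD_k(\tau).$$
Both are nonincreasing in $\tau$, by data processing. If the reference covariance $\Gamma$ of $\Omega$ is nonsingular, then
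$$h(\Omega)=\tfrac12\log\det(2\pi e\Gamma)-D(\Omega)-\tfrac12\operatorname{tr}\big(I-\Gamma^{-1}\mathbb E\,\Omega\Omega^{\mathsf T}\big). \tag{6}$$

We use two published inequalities for a probability measure $\mu$ on $\mathbb R^n$. Talagrand's inequality [23] states that $\mu$ and $\mathcal N(x,I)$ have a coupling with mean square distance at most $2D(\mu\|\mathcal N(x,I))$. The Gaussian logarithmic Sobolev inequality [24], integrated along the Ornstein–Uhlenbeck semigroup, gives
$$D\big(\mu*\mathcal N(0,uI)\,\big\|\,\mathcal N(x,(v+u)I)\big)\le\frac v{v+u}\,D\big(\mu\,\|\,\mathcal N(x,vI)\big). \tag{7}$$
The next lemma is a vector form of the Zamir–Feder inequality [22]. It is proved in the Appendix.

**Lemma 3.** If $L_kL_k^{\mathsf T}\preceq w\sum_jL_jL_j^{\mathsf T}$ for all $k$, then $D\big(\sum_kL_k(X_k+\sqrt\tau N_k)\big)\le w\,\mathbf D(\tau)$.

The following lemma trades a little of one transmitter's signal for additional noise.

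**Lemma 4.** Let the noise covariance of $\Omega$ be at least $\tau L_kL_k^{\mathsf T}$. Let $u>\tau$ and $\rho=(P+\tau)/(P+u)$. Form $\Omega'$ by replacing $L_k$ with $\rho L_k$ and adding $(\rho^2u-\tau)L_kL_k^{\mathsf T}$ to the noise covariance. Then
$$D(\Omega)\le D(\Omega')+D_k(\tau)-D_k(u).$$

*Proof.* Write $\Omega=L_kV+\Xi$, where $V=X_k+\sqrt\tau N$ and $\Xi$ is independent of $V$. Put $V'=V+\sqrt{u-\tau}N'$ and $J=V-\rho V'$. Then $\Omega'=\rho L_kV'+\Xi$ and $\Omega=\Omega'+L_kJ$.

Under the reference law, $J$ is independent of $(V',\Xi)$. Call its reference law $P_J^*$. Data processing, the chain rule and convexity give
$$D(\Omega)\le D(\Omega')+\mathbb ED(P_{J|\Omega'}\|P_J^*)\le D(\Omega')+\mathbb ED(P_{J|V',\Xi}\|P_J^*).$$
Since $\Xi$ is independent of $(J,V')$, the last term equals $D(V,V')-D(V')=D_k(\tau)-D_k(u)$. ∎

**Lemma 5.** Let $K\ge2$ and $\Omega=\sum_kL_kX_k+N$, where $\tau\|L_k\|^2\le1$ for all $k$ in operator norm.

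(a) If $P\ge8\tau$, then $D(\Omega)\le2\mathbf D(\tau)$.

(b) Let $\theta\in(0,1)$. If $\tau\le2$, $P\ge176K/\theta^2$, and $L_kL_k^{\mathsf T}\preceq(1-\theta)\sum_jL_jL_j^{\mathsf T}$ for all $k$, then $D(\Omega)\le\big(1-\frac\theta{4K}\big)\mathbf D(\tau)$.

*Proof.* If $\rho^2u\ge\tau$, Lemma 4 only increases the noise, so it can be applied successively to all $k$ in a set $\mathcal A$. This gives
$$D(\Omega)\le\sum_{k\in\mathcal A}\big(D_k(\tau)-D_k(u)\big)+D(\Omega').$$
The coefficients of $\Omega'$ are $L_k'=\rho L_k$ for $k\in\mathcal A$ and $L_k'=L_k$ otherwise. Its noise covariance is $I+(\rho^2u-\tau)\sum_{k\in\mathcal A}L_kL_k^{\mathsf T}$. Whenever this is at least $x\sum_kL_k'L_k'^{\mathsf T}$, the vector $\Omega'$ is a noisy version of $\sum_kL_k'(X_k+\sqrt xN_k)$. In that case $D(\Omega')\le\mathbf D(x)$, and Lemma 3 also applies.

(a) Take all transmitters and $u=3\tau$. Then $\rho\ge9/11$ and $\rho^2u-\tau\ge\tau$, so $x=\tau$ is allowed.

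(b) Let $M=\lceil2K/\theta\rceil$ and $u_i=(2i+1)\tau$, so that $u_M\le11K/\theta$. Every $u$ used below is at most $22K/\theta^2\le P/8$. Hence $\rho^2\ge3/4$.

First take all transmitters and $u=u_i$ with $1\le i\le M$. Then $x=u_{i-1}$ is allowed, and Lemma 3 gives
$$D(\Omega)\le\mathbf D(\tau)-\mathbf D(u_i)+(1-\theta)\mathbf D(u_{i-1}).$$
Averaging over $i$ and telescoping yields
$$D(\Omega)\le(1+1/M)\,\mathbf D(\tau)-\theta\,\mathbf D(u_M). \tag{8}$$

Next take all transmitters except $j$, and $u=2u_M/\theta$. Then $\rho^2u-\tau\ge u/2$ and $\sum_{k\ne j}L_kL_k^{\mathsf T}\succeq\theta\sum_kL_kL_k^{\mathsf T}$. So $x=u_M$ is allowed. Averaging over $j$ yields
$$D(\Omega)\le(1-1/K)\,\mathbf D(\tau)+\mathbf D(u_M). \tag{9}$$
Adding $\theta$ times (9) to (8) gives $(1+\theta)D(\Omega)\le\big(1+\theta-\frac\theta{2K}\big)\mathbf D(\tau)$, which implies the claim. ∎

**Lemma 6.** Let $S,Q$ be jointly distributed square-integrable vectors in $\mathbb R^n$. Let $v>0$, $\omega>1$ and $\delta=\mathbb ED(P_{Q|S}\|\mathcal N(S,\omega I))$. Then
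$$D\big(P_Q\,\|\,\mathcal N(0,(v+\omega)I)\big)\le D\big(P_{S+N}\,\|\,\mathcal N(0,(v+1)I)\big)+\frac\omega{\omega-1}\,\delta .$$

*Proof.* Assume $\delta<\infty$ and put $b=\omega-1$. Let
$$Y'=S+(Q-S)/\omega+\sqrt{b/\omega}\,N'$$
be the point at time $1$ of a Brownian bridge of duration $\omega$ from $S$ to $Q$. By the chain rule, $\delta=\delta_1+\delta_2$, where
$$\delta_1=\mathbb ED\big(P_{Y'|S}\|\mathcal N(S,I)\big),\qquad\delta_2=\mathbb ED\big(P_{Q|Y',S}\|\mathcal N(Y',bI)\big).$$

Talagrand's inequality, applied given $S$, provides $Y''$ with conditional law $\mathcal N(S,I)$ and $\mathbb E\|Y'-Y''\|^2\le2\delta_1$. Take it conditionally independent of $Q$ given $(Y',S)$. The drift $\xi=\mathbb E[Q-Y'\,|\,Y',S]$ satisfies $\mathbb E\|\xi\|^2\le2b\delta_2$. Therefore
$$\begin{aligned}\mathbb ED\big(P_{Q|Y',S}\|\mathcal N(Y'',bI)\big)&=\delta_2+\frac{\mathbb E\|Y'-Y''\|^2+2\,\mathbb E\langle\xi,Y'-Y''\rangle}{2b}\\&\le\delta_2+\frac{\delta_1}b+2\sqrt{\frac{\delta_1\delta_2}b}\le\Big(1+\frac1b\Big)\delta .\end{aligned}$$
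By convexity, the same bound holds with $P_{Q|Y''}$ in place of $P_{Q|Y',S}$. Now compare $(Y'',Q)$ with a $\mathcal N(0,(v+1)I)$ vector followed by an independent $\mathcal N(0,bI)$ increment. Since $Y''$ has the law of $S+N$, the chain rule and data processing give the claim. ∎

### B. Proof of Theorem 1(b)

Let $R>0$ be achievable. Choose the $s_k$ independently and uniformly from the grid in $[-1,1]$ that starts at $-1$ and has spacing $2Ke^{-nR}$. Then $H(s_k)=nR+O(1)$. By rounding $\tilde f$, the receiver recovers $W=\sum_ks_k$ with vanishing error probability.

Subtract from each transmitted word its mean. This changes no mutual information and does not increase second moments. We write $X_k$ for the centered words, $S=\sum_kX_k$, and $Y,Z,G$ for the full sequences. Set
$$t_0=1+\frac\theta4,\quad t_1=1+\frac\theta2,\quad t_2=1+\theta,\quad\alpha=\frac P{P+t_0},\quad V_k=X_k+\sqrt{t_0}N_k .$$
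Let $\zeta=1-\sum_k\mathbb E\|X_k\|^2/(nKP)\ge0$ be the unused fraction of the power.

**Step 1: the cost of secrecy.** For each $k$,
$$H(s_k)=I(X_k;V_k)-I(X_k;V_k|s_k)+H(s_k|V_k). \tag{10}$$
By (6),
$$\sum_kI(X_k;V_k)=\frac{nK}2\log\Big(1+\frac P{t_0}\Big)-\mathbf D(t_0)-\frac{nK\alpha\zeta}2 .$$

The words are independent given $s$. Given $G$ and the other words, $Z$ is a degraded version of $V_k$, because $t_0\|g_k\|^2\le1$. Using Lemma 1 for the last inequality, we get
$$\sum_kI(X_k;V_k|s_k)\ge\sum_kI\big(X_k;Z\,|\,(X_j)_{j\ne k},s,G\big)\ge I(X;Z|s,G)\ge I(X;Z|G)-o(n).$$

Apply (6) to $Z$ for each realization of $G$. Since the channel matrices are i.i.d. and independent of the words, the trace in (6) has mean
$$\sum_k\mathbb E\big[g_k^{\mathsf T}(I+PGG^{\mathsf T})^{-1}g_k\big]\big(nP-\mathbb E\|X_k\|^2\big),$$
where the first expectation concerns a single channel use. That expectation is at most $1/(P+t_0)$, so the sum is at most $nK\alpha\zeta$. Lemma 5(b) with $\tau=t_2$ bounds $D(Z)$ for almost every realization. Thus
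$$I(X;Z|G)\ge nC_{\mathfrak E}-\Big(1-\frac\theta{4K}\Big)\mathbf D(t_2)-\frac{nK\alpha\zeta}2 .$$
When we sum (10) over $k$, the terms in $\zeta$ cancel:
$$nKR\le\frac{nK}2\log\Big(1+\frac P{t_0}\Big)-nC_{\mathfrak E}-\mathbf D(t_0)+\Big(1-\frac\theta{4K}\Big)\mathbf D(t_2)+\sum_kH(s_k|V_k)+o(n). \tag{11}$$

**Step 2: using the decodability of the sum.** Put
$$\beta=1-\frac{1-\alpha}K,\qquad\nu=\frac{\alpha^2t_0}{\beta^2},\qquad\omega=\frac{\alpha t_0}\beta,\qquad Q_k=\frac1\beta\Big(\alpha V_k+\sum_{j\ne k}X_j\Big).$$
We have $\alpha\le\beta\le1$ and $\alpha^2t_0\ge t_0-4/P$. Hence $1+\theta/8\le\nu\le\omega\le t_0$. Since the other transmitters are independent of $(s_k,V_k)$,
$$H(s_k|V_k)=H\big(W\,|\,V_k,(s_j,X_j)_{j\ne k}\big)\le H(W|Q_k).$$

Because $\nu>1$, we may realize $Q_k$, without changing its joint law with the inputs, as
$$Q_k=Y+E_k+\sqrt{\nu-1}\,N',\qquad E_k=\frac{1-\alpha}\beta\Big(\frac SK-X_k\Big).$$
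Direct calculation gives
$$\sum_kE_k=0,\qquad\sum_k\mathbb E\|E_k\|^2=nK(1-\zeta)(\omega-\nu),\qquad\frac{KP+\omega}\omega=K\Big(1+\frac P{t_0}\Big), \tag{12}$$
and shows that the reference covariance of $Q_k$ is $(KP+\omega)I$.

Draw $(\tilde W,\tilde S)$ from the posterior law of $(W,S)$ given $Y$, conditionally independently of everything else. Both $W$ and $\tilde W$ agree with the receiver's decision with probability tending to one. Fano's inequality and the Markov chain $(\tilde W,\tilde S)-Y-Q_k$ give
$$H(W|Q_k)\le I(\tilde W,\tilde S;Y|Q_k)+o(n)\le I(S;Y)-I(\tilde S;Q_k)+o(n). \tag{13}$$

The vector $Y-\tilde S$ is standard normal. It may be correlated with each $E_k$, but these correlations cancel in the sum over $k$, by (12). Therefore $\sum_k\mathbb E\|Q_k-\tilde S\|^2\le nK\omega$. With $\delta_k=\mathbb ED(P_{Q_k|\tilde S}\|\mathcal N(\tilde S,\omega I))$, it follows that
$$\sum_kh(Q_k|\tilde S)\le\frac{nK}2\log(2\pi e\omega)-\sum_k\delta_k .$$
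Since $\tilde S$ has the law of $S$, Lemma 6 with $v=KP$ gives $\delta_k\ge(1-1/\omega)\big(D(Q_k)-D(Y)\big)$.

By (6),
$$\begin{aligned}K\,I(S;Y)&=\frac{nK}2\log(1+KP)-K\,D(Y)-\frac{nK\zeta}2\Big(1-\frac1{KP+1}\Big),\\\sum_kh(Q_k)&=\frac{nK}2\log\big(2\pi e(KP+\omega)\big)-\sum_kD(Q_k)-\frac{nK\zeta}2\Big(1-\frac\nu{KP+\omega}\Big).\end{aligned}$$
We have $\nu(KP+1)\ge KP+\omega$, so the terms in $\zeta$ make a nonpositive contribution to the first line minus the second. Summing (13) and using the last identity in (12), we obtain
$$\sum_kH(s_k|V_k)\le\frac{nK}2\log\frac{P+1/K}{1+P/t_0}+\frac1\omega\sum_k\big(D(Q_k)-D(Y)\big)+o(n). \tag{14}$$

**Step 3: comparing $Q_k$ with $Y$.** Let $\alpha_2=P/(P+t_2)$. Lemma 4, applied to $\beta Q_k$ with $\tau=t_0$ and $u=t_2$, gives
$$D(Q_k)\le D_k(t_0)-D_k(t_2)+D(\Omega_k),\qquad\Omega_k=S-(1-\alpha_2)X_k+\alpha_2\sqrt{t_2}\,N .$$
Here $\alpha_2^2t_2\ge t_2-8/P\ge t_1+\theta/4$ and $1-\alpha_2\le2/P$. With $Y_1=S+\sqrt{t_1}N$, we can therefore realize $\Omega_k$ as
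$$Y_1-(1-\alpha_2)(X_k+\sqrt u\,N'),\qquad u=\frac{\alpha_2^2t_2-t_1}{(1-\alpha_2)^2}\ge\frac{\theta P^2}{16}\ge P .$$

Given $Y_1$, the reference law of $X_k+\sqrt PN'$ is an isotropic Gaussian of variance at most $2P$. By (7), adding noise of variance $u-P$ multiplies the conditional divergence by at most $2P/u\le32/(\theta P)$. Hence
$$D(\Omega_k)\le D(Y_1,X_k+\sqrt uN')\le D(Y_1)+\frac{32}{\theta P}\,D(Y_1,X_k+\sqrt PN').$$

We have $D(Y_1)\le D(Y)$. After its noise is normalized, the last pair is an observation whose coefficients have squared norm at most $1/t_1+1/P\le1/t_0$. By Lemma 5(a), its divergence is at most $2\mathbf D(t_0)$. Our assumption on $P$ gives $64K/(\theta P)\le\theta/(5K)$, so
$$\sum_k\big(D(Q_k)-D(Y)\big)\le\mathbf D(t_0)-\mathbf D(t_2)+\frac\theta{5K}\mathbf D(t_0). \tag{15}$$

**Step 4: conclusion.** Insert (14) and (15) into (11), and use $1/\omega\le1-\theta/9$. This gives
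$$nKR\le nKC^*-\frac\theta9\big(\mathbf D(t_0)-\mathbf D(t_2)\big)-\frac\theta{4K}\mathbf D(t_2)+\frac\theta{5K}\mathbf D(t_0)+o(n).$$
Both $\mathbf D(t_0)-\mathbf D(t_2)$ and $\mathbf D(t_2)$ are nonnegative. For $K\ge2$, both $\theta/9$ and $\theta/(4K)$ are at least $\theta/(5K)$. The divergence terms therefore have a nonpositive sum, and $R\le C^*$. ∎

## V. Conclusion

For the Gaussian channels covered by Theorem 1, semantic security in OTA computation costs exactly $C_{\mathfrak E}/K$ nats per channel use, and a common linear code with private randomness is optimal. Several questions remain:

- What is the capacity against an unstable eavesdropper, or with a dedicated jammer as in [1]?
- What happens for strong eavesdroppers, unequal received powers, or low SNR? We have not tried to optimize the threshold $320K^2/\theta^2$.
- Can the inner code, which uses exhaustive search, be replaced by one that is efficient at practical block lengths?

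## Appendix

*Proof of Lemma 3.* Put $\Lambda=\sum_jL_jL_j^{\mathsf T}$, and work on the range of $\Lambda$. Let $O_k=\Lambda^{-1/2}L_k$, so that $\sum_kO_kO_k^{\mathsf T}=I$ and $\|O_k\|^2\le w$. Let $V_k=(X_k+\sqrt\tau N_k)/\sqrt{P+\tau}$ and $\Omega=\sum_kO_kV_k$. All of these have standard normal reference laws.

Run independent Ornstein–Uhlenbeck flows from the $V_k$. Then $\Omega$ follows such a flow as well. At each time, let $\eta_k=\nabla\log p_{V_k}(V_k)+V_k$, and define $\eta$ in the same way for $\Omega$. Integration by parts gives
$$O_k^{\mathsf T}\nabla\log p_\Omega(\Omega)=\mathbb E[\nabla\log p_{V_k}(V_k)\,|\,\Omega].$$
Multiplying by $O_k$ and summing shows that $\eta=\mathbb E[\sum_kO_k\eta_k\,|\,\Omega]$. The $\eta_k$ are independent and centered, so $\mathbb E\|\eta\|^2\le w\sum_k\mathbb E\|\eta_k\|^2$. By de Bruijn's identity, the time integrals of $\mathbb E\|\eta\|^2$ and $\mathbb E\|\eta_k\|^2$ are $D(\Omega)$ and $D_k(\tau)$. ∎

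*Proof of Corollary 1.* By Theorem 1, only the statements about stability need proof.

(a) Let $B$ have rank $d$ with $0<d<K$. Let the columns of $O$ be an orthonormal basis of its range, and put $r=\min(m,d)$. Since $\det(B^{\mathsf T}B)\ge1$, the Cauchy–Binet formula gives
$$\det(B^{\mathsf T}FB)\ge\det\big(I+P(GO)^{\mathsf T}GO\big)\ge P^r\Delta^2,$$
where $\Delta$ is the leading $r\times r$ minor of $GO$. The density and the support of $GO$ are bounded uniformly in $O$, and $\log|\det|$ is locally integrable. Hence the left side of (1) is at least $r\log P-O(1)$, uniformly in $B$. The right side is at most $(dm/K)\log P+O(1)$. Since $r>dm/K$, condition (1) holds for all large $P$.

(b) We use the equidistribution of expanding horospheres [27, Prop. 2.2.1] in the following form. If $\Theta$ is a random $m\times(K-m)$ matrix with a density, then the lattice
$$\mathcal L_P=\big\{\big(\sqrt P(x_1+\Theta x_2),\,x_2\big):x_1\in\mathbb Z^m,\ x_2\in\mathbb Z^{K-m}\big\},$$
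scaled to covolume one, converges in law to Haar measure as $P\to\infty$.

Almost surely $G=G_1(I,\Theta)$ with $G_1$ invertible. The matrix $\Theta$ has a density, also after conditioning on any event of positive probability. Thus $G$ and the scaled lattice converge jointly to an independent pair. In the coordinates $(y_1,y_2)$ of $\mathcal L_P$, the form $F$ is
$$\|G_1y_1\|^2+\|y_1/\sqrt P-\Theta y_2\|^2+\|y_2\|^2 .$$
This converges to a positive definite form that depends only on $G$. By invariance of Haar measure, $\mathbb Z^K$ with the normalized form $F$ converges in law, up to isometry, to a Haar-random lattice. The boundary of the set of stable lattices is Haar-null, since on it some nonzero sublattice of rank less than $K$ has covolume exactly one. The probability of stability therefore tends to $\sigma_K$. ∎
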